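\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Learning chaotic iterated function systems from an arbitrary sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delay embedding theorems require a smooth and generic observable. We show that both
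requirements can be dropped for a class of volume-preserving random iterated function
systems that exists on every closed manifold of dimension at least two. Together with
the driving sequence, any sensor whose output depends on the state determines the
manifold and the generators up to a finite smooth cover, and up to a diffeomorphism if
there are no finite symmetries. The sensor may be merely measurable, return one bit, and
be corrupted by unknown noise. The proof classifies the joinings of these systems.
\end{abstract}

\section{Introduction}

How good must a measurement be if we are to learn equations of motion from it? The
standard answer, going back to Takens \cite{takens,syc}, is that it should be a smooth
function in general position. Stark, Broomhead, Davies and Huke \cite{stark} extended this
answer to random iterated function systems (IFSs) with a known driving sequence. Gibson and
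Lamb \cite{GL} developed it into a learning procedure, which first recovers the driving
sequence and then fits generators that are bundle diffeomorphic to the true ones. They
assume that all delay maps are embeddings, and leave open how to check this from data.

A sensor with finitely many output values never meets that assumption. For a single map,
some assumption of this kind is unavoidable. Two volume-preserving Anosov diffeomorphisms
of equal entropy are measurably isomorphic by Ornstein's theorem \cite{ornstein}, so every
time series measured on one of them can also be measured on the other. In this paper we
show that a choice between several generators can remove the ambiguity for \emph{every}
sensor.

Let $M$ be a closed connected Riemannian manifold of dimension $r\ge2$, with volume $\vol$ of
total mass one. We consider volume-preserving $C^\infty$ diffeomorphisms
\begin{equation}
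 f_a:M\to M,\quad a=1,\dots,k=2\ell,\qquad f_{a+\ell}=f_a^{-1}\ \text{ for } a\le \ell,
\end{equation}
and call $f=(f_a)$ a \emph{reversible IFS}. The state evolves by
\begin{equation}
 x_{n+1}=f_{\omega_n}(x_n),\qquad n=0,1,2,\dots
\end{equation}
Here $x_0$ has law $\vol$ and is independent of the driving sequence $\omega$, which begins
with each finite word with positive probability. For instance, $\omega$ may be a stationary
Markov chain with positive transition probabilities.

A \emph{sensor} is a measurable map $\psi$ from $M$ to the probability measures on a standard
Borel space $Z$. Given $x_0$ and $\omega$, the readings $z_n$ are independent with laws
$\psi(x_n)$. The sensor is \emph{informative} if $\psi$ is not almost everywhere constant.
An example is the indicator of any measurable set of volume strictly between $0$ and $1$,
misreported with any probability other than $1/2$. The \emph{record} is the process
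$(\omega_n,z_n)_{n\ge0}$. As in \cite{GL} we allow unlimited data, so we regard the law of
the record as known.

Let $g$ be a second reversible IFS, on a manifold $M'$. A \emph{correspondence} between $f$ and
$g$ is a nonempty closed submanifold $\widetilde M\subset M\times M'$, invariant under every
$f_a\times g_a$, whose projections to $M$ and $M'$ are finite smooth covering maps. We call $f$
\emph{primitive} if the diagonal is its only correspondence with itself. Our main result is
the following.

\begin{theorem}\label{th:main}
Let $f$ and $g$ be reversible IFSs satisfying Hypothesis~\ref{hyp}, with sensors $\psi$ and
$\psi'$. Suppose that $\psi$ is informative and that the two records have the same law.
\begin{enumerate}
\item[(a)] There is a correspondence between $f$ and $g$ on which $\psi(x)=\psi'(x')$ almost
everywhere. In particular $\dim M=\dim M'$.
\item[(b)] If $f$ is primitive, there is a $C^\infty$ covering map $h:M'\to M$ with
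$h\circ g_a=f_a\circ h$ for all $a$, and $\psi\circ h=\psi'$ almost everywhere. If $g$ is also
primitive, $h$ is a diffeomorphism.
\end{enumerate}
Moreover, for every $M$ and all large $\ell$, there is a nonempty open set of reversible IFSs
on $M$ in which a residual subset is primitive and satisfies Hypothesis~\ref{hyp}.
\end{theorem}

Hypothesis~\ref{hyp} consists of a $C^1$-open condition of expansion on average and the
absence of finite orbits. It does not involve the sensor, and no delay has to be chosen.
The condition on the sensor is plainly necessary. The driving sequence is part of the
record, as in \cite{stark} and in the last stage of \cite{GL}. Corollary~\ref{cor:blind}
dispenses with it for sensors that separate the generators.

The proof has three stages.
\begin{itemize}
\item Any invariant source of information about the state either reveals nothing, or locates
the state up to finitely many possibilities (Section~\ref{sec:sep}).
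\item A finite-to-finite measurable relation between two of our systems is a smooth
correspondence (Section~\ref{sec:smooth}).
\item Two systems with the same record are related in this way (Section~\ref{sec:id}).
\end{itemize}
The first two stages give a result of independent interest, Theorem~\ref{th:join}: every
ergodic joining of two such systems is the product measure or the volume of a
correspondence. This is a counterpart of Ratner's theorem on joinings of horocycle flows
\cite{ratner}, for systems with no algebraic structure. Examples are constructed in
Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Separation of states by an arbitrary sensor}\label{sec:sep}

Stationary measures of random systems that expand on average have been classified in
homogeneous settings \cite{BFLM,BQ}, on surfaces \cite{BRH}, and under various assumptions in
higher dimensions \cite{BEFR,BEFR2,BZ}. We need a classification relative to an arbitrary
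measure-preserving system. The closest earlier result is \cite[Theorem~4.10]{BRH}, which
gives the fibrewise SRB property for skew products with surface fibres. We assume a stronger
form of expansion and obtain a short proof in every dimension. Like \cite{BFLM}, it shows
that a measure has large dimension and then applies a spectral estimate.

\subsection{Strong expansion}

For a word $w=a_0\cdots a_{n-1}$ put $f_w=f_{a_{n-1}}\circ\dots\circ f_{a_0}$. We write $\E_n$ for
the uniform average over words of length $n$. In Sections~\ref{sec:sep} and~\ref{sec:smooth},
probabilities of words and stationarity refer to these uniform weights, whatever the law of
$\omega$. For a subspace $V\subset T_xM$, let $J(f_w,V)$ be the factor by which $Df_w$
multiplies volume in $V$.

\begin{hypothesis}\label{hyp}\hfill
\begin{enumerate}
\item (Strong expansion.) There are $t\in(2r/3,r)$ and $N\ge1$ such that
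$\E_N\,J(f_w,V)^{-t}<1$ for every $x\in M$ and every subspace $0\ne V\subsetneq T_xM$.
\item No nonempty finite subset of $M$ is invariant under all generators.
\end{enumerate}
\end{hypothesis}

We assume this for the rest of the section. Write $Df_w^{-T}$ for the action on covectors.
Volume preservation gives $|Df_w^{-T}\xi|=J(f_w,\ker\xi)$ for a unit covector $\xi$. By
compactness and iteration there is $\rho<1$ such that, for all unit $v$ and $\xi$,
\begin{equation}\label{eq:mom}
 \E_n|Df_wv|^{-t}\le C\rho^n,\qquad \E_n|Df_w^{-T}\xi|^{-t}\le C\rho^n .
\end{equation}
The second bound also holds for the \emph{two-point motion} $(f_a\times f_a)$ on $M\times M$,
as one sees by following the larger component of a covector.

Let $\Delta\ge0$ be the Laplacian, and $\|u\|_s=\|(1+\Delta)^{s/2}u\|_{L^2}$ the norm of $H^s$.
The Sobolev estimate in the next proof is that of DeWitt and Dolgopyat \cite{DD}, used at a
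larger index. Ergodicity is studied under weaker assumptions in \cite{DDZ}.

\begin{lemma}\label{lem:gap}
Let $F$ be either $f$ on $X=M$ or the two-point motion on $X=M\times M$, and let
$\cP u=\E_1\,u\circ F_a$.
\begin{enumerate}
\item[(i)] There are $\rho_1<1$ and an orthogonal projection $\Pi$ of finite rank such that
$\|\cP^nu\|_0\le\rho_1^n\|u\|_0+\|\Pi u\|_0$ for all $n$ and all $u\in L^2$.
\item[(ii)] Every distribution in $H^{-t/2}(X)$ fixed by $\cP$ is constant. In particular, volume
is ergodic.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=t/2$. The quadratic form $u\mapsto\|u\circ F_w^{-1}\|_{-s}^2$ is given by a
pseudodifferential operator with principal symbol $|DF_w^{-T}\xi|^{-t}$. By reversibility,
convexity, \eqref{eq:mom} and G\aa rding's inequality,
\[
 \|\cP^nu\|_{-s}^2\le\E_n\|u\circ F_w^{-1}\|^2_{-s}\le 2C\rho^n\|u\|_{-s}^2+C_n\|u\|^2_{-s-1/2}.
\]
Hence the essential spectral radius of $\cP$ on $H^{-s}$ is at most $\sqrt\rho$ \cite{hennion}.
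As $\cP$ is self-adjoint on $L^2$, duality gives the same bound on $H^s$. So for some
$\rho_1<1$ we have $H^s=H_0\oplus H_1$, where $H_0$ is finite-dimensional and spanned by
eigenfunctions with eigenvalues of modulus greater than $\rho_1$, and
$\|\cP^nu\|_s=O(\rho_1^n)$ for $u\in H_1$.

Let $\Pi$ be the spectral projection of $\cP$ in $L^2$ for the complement of $[-\rho_1,\rho_1]$.
It fixes $H_0$ and annihilates $H_1$. By density of $H^s$ its range is $H_0$, which proves (i).
A fixed distribution in $H^{-s}$ annihilates $H_1$. The annihilator of $H_1$ contains $H_0$ and
has the same dimension, so the distribution lies in $H_0\subset H^s$. By strict convexity of
$L^2$ it is invariant under each generator.

It remains to prove ergodicity. If $A$ is an invariant set, then $1_A\in H^s$ by what we have
just shown. Since $s>1/2$, locally in charts
\[
 \|1_A(\cdot+v)-1_A\|_{L^1}=\|1_A(\cdot+v)-1_A\|^2_{L^2}=o(|v|).
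\]
Thus $1_A$ has zero gradient, and is constant because $X$ is connected.
\end{proof}

\subsection{A dichotomy for joinings}

For nearby points, $d(f_wx,f_wx')$ is asymptotic to $|Df_w\exp_x^{-1}x'|$. So there is $\rho'<1$
with $\E_N\,d(f_wx,f_wx')^{-t}\le\rho'd(x,x')^{-t}+C$ for all $x\ne x'$; compare \cite{BS}.
Iteration gives a constant $C_*$ such that
\begin{equation}\label{eq:drift}
 \limsup_{n\to\infty}\E_n\,d(f_wx,f_wx')^{-t}\le C_*\qquad\text{for all }x\neq x'.
\end{equation}

\begin{proposition}\label{prop:energy}
Let $(m_y)$ be a measurable family of non-atomic probability measures on $M$, indexed by a
probability space $(Y,\eta)$. If $\Lambda=\int m_y\otimes m_y\,d\eta(y)$ is stationary for the
two-point motion, then $m_y=\vol$ for almost every $y$.
\end{proposition}

\begin{proof}
The measure $\Lambda$ gives no mass to the diagonal. Stationarity, \eqref{eq:drift} and the
reverse Fatou lemma give $\int\min(d^{-t},L)\,d\Lambda\le C_*$ for every $L$. Hence
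$\int d^{-t}\,d\Lambda\le C_*$.

Put $\sigma=(r-t)/2$. The kernel of $(1+\Delta)^{-\sigma}$ is $O(d^{-t})$, which yields the usual
energy bound $\|m_y\|_{-\sigma}^2\le C\iint d^{-t}\,dm_y\,dm_y$. Expanding in eigenfunctions and
using $(1+\alpha+\beta)^2\ge(1+\alpha)(1+\beta)$ for $\alpha,\beta\ge0$, we get
$\|m_y\otimes m_y\|_{-2\sigma}\le\|m_y\|_{-\sigma}^2$. Integration in $y$ shows that
$\Lambda\in H^{-(r-t)}(M\times M)$.

Since $t>2r/3$, we have $r-t<t/2$. Lemma~\ref{lem:gap} therefore gives $\Lambda=\vol\otimes\vol$.
For each smooth real $u$ of mean zero it follows that $\int(\int u\,dm_y)^2\,d\eta=0$. A
countable dense family of such $u$ completes the proof.
\end{proof}

Let $g_1,\dots,g_k$ be measure-preserving bijections of a standard probability space $(Y,\eta)$,
with $g_{a+\ell}=g_a^{-1}$. A \emph{joining} of $f$ and $g$ is a probability measure on
$M\times Y$ with marginals $\vol$ and $\eta$ that is invariant under every $f_a\times g_a$. No
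smoothness of $g$ is needed in the next statement.

\begin{theorem}\label{th:dich}
Let $\nu=\int\nu_y\otimes\delta_y\,d\eta(y)$ be an ergodic joining of $f$ and $g$. Either
$\nu=\vol\otimes\eta$, or there is an integer $q$ such that almost every $\nu_y$ is uniform on $q$
points.
\end{theorem}

\begin{proof}
We have $(f_a)_*\nu_y=\nu_{g_ay}$. So the function $(x,y)\mapsto\nu_y(\{x\})$ is invariant, and is
$\nu$-almost everywhere equal to a constant $c$. If $c>0$, then $\nu_y$ is uniform on $1/c$
points. If $c=0$, then $\nu_y$ is non-atomic and Proposition~\ref{prop:energy} applies.
\end{proof}

\subsection{Uniform growth rates}

Statements like the next one are known; see the works cited at the start of this section.
We include a proof adapted to our hypothesis. The treatment of atoms follows \cite{BQ}, and that
of the growth rates follows \cite[Chapter~III]{kifer}.

\begin{proposition}\label{prop:rates}
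The only stationary probability measure on $M$ is $\vol$, and the only nonempty closed invariant
set is $M$. There are $\lambda,\mu>0$ such that, for words $w$ of length $n\to\infty$,
\[
 \tfrac1n\log|Df_wv|\to\lambda,\qquad \tfrac1n\log|Df_w^{-T}\xi|\to\mu
\]
in probability, uniformly over unit vectors $v$ and unit covectors $\xi$. Consequently
$\frac1n\log\|Df_w(x)\|\to\lambda$ and $\frac1n\log\|Df_w(x)^{-1}\|\to\mu$ in the same sense.
\end{proposition}

\begin{proof}
Let $m$ be stationary. It has no atoms, since its heaviest atoms would form a finite invariant
set. For a uniformly random infinite word $\alpha$, martingale convergence gives limits
$m_\alpha=\lim(f_{\alpha_1}\circ\dots\circ f_{\alpha_n})_*m$ with $\E m_\alpha=m$ and
$m_{a\alpha}=(f_a)_*m_\alpha$. The largest mass of an atom of $m_\alpha$ is shift invariant, hence
almost surely constant.

Suppose it is positive, and let $S(\alpha)$ be the set of heaviest atoms. Its cardinality is
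bounded, say by $q$. Take independent copies $\alpha,\alpha'$. A fixed point of $M$ almost surely
avoids $S(\alpha)$, because $m$ has no atoms, so $S(\alpha)$ and $S(\alpha')$ are almost surely
disjoint. Now prefix both with one independent word $w$ of length $n$. By \eqref{eq:drift}, the
probability that $S(w\alpha)$ and $S(w\alpha')$ come within distance $\delta$ has upper limit at
most $q^2C_*\delta^t$. By Lusin's theorem applied to $S$, this probability tends to one. For small
$\delta$ we have a contradiction. So $m_\alpha$ is non-atomic, and Proposition~\ref{prop:energy}
gives $m=\vol$. A nonempty closed invariant set carries a stationary measure, and so equals $M$.

There is no invariant measurable field of subspaces $0\ne V(x)\subsetneq T_xM$. Indeed,
$\int\log J(f_w,V(x))\,d\!\vol$ would be additive in $w$ and odd under inversion, so its average
over words would vanish. Jensen's inequality and strong expansion make that average positive.

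Take an ergodic stationary measure on the projectivised tangent bundle, and let $\beta$ be the
integral of $\E_1\log|Df_av|$ against it. The vectors of $T_xM$ whose upper growth rate is almost
surely at most $\beta$ form an invariant measurable field of subspaces. It is nonzero almost
everywhere by Birkhoff's theorem, so it is all of $TM$. Every other ergodic stationary measure
therefore has integral at most $\beta$. By symmetry they all have the same integral $\lambda$, and
$\lambda>0$ by \eqref{eq:mom}.

A compactness argument with Ces\`aro averages now gives $\frac1n\E_n\log|Df_wv|\to\lambda$
uniformly. Cutting $w$ into long blocks and applying Chebyshev's inequality to the resulting
bounded martingale differences gives uniform convergence in probability. The proof for
covectors is the same, since annihilators of invariant fields are invariant. For the norms,
apply these statements to a basis.
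\end{proof}

\section{Recovery of the smooth structure}\label{sec:smooth}

Smoothness of conjugacies has been proved for perturbations of certain affine group actions
\cite{GHS}, and for random Anosov systems under conditions on the Lyapunov spectrum \cite{BSh}.
Here we start from a relation that is only measurable, and there is no affine model.

\begin{theorem}\label{th:join}
Let $f$ on $M$ and $g$ on $M'$ satisfy Hypothesis~\ref{hyp}. Every ergodic joining of $f$ and $g$
is either the product measure, or the normalised lift of $\vol$ to a correspondence.
\end{theorem}

Fix an ergodic joining $\nu$ that is not the product. By Theorem~\ref{th:dich}, its conditional
measures over each of the two factors are uniform on finite sets. Let $\lambda,\mu$ and
$\lambda',\mu'$ be the growth rates of $f$ and $g$. The conclusion is symmetric in $f$ and $g$, so
we may assume
\begin{equation}\label{eq:ratio}
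 \lambda\mu'\le\lambda'\mu .
\end{equation}
Let $h(x)\subset M'$ be the support of the conditional measure over $x\in M$, a set of $q$ points.
We regard $h$ as a measurable map into the compact space of nonempty subsets of $M'$ with at most
$q$ points, with the Hausdorff metric $d_H$. Outside an invariant null set,
$h(f_ax)=g_ah(x)$ for all $a$. We include that null set in all exceptional sets below.

\subsection{Continuity}

Call a measurable set $E\subset M$ \emph{admissible} for $(\eps,\delta)$ if
$d_H(h(x),h(x'))\le\delta$ whenever $x,x'\notin E$ and $d(x,x')\le\eps$. Let $D(\eps,\delta)$ be
the infimum of the volumes of admissible sets. It increases with $\eps$ and decreases with
$\delta$. By Lusin's theorem, $D(\eps,\delta)\to0$ as $\eps\to0$.

We compare $D$ at different scales in two ways. Expanded directions take us to finer scales and
shrink the exceptional set. Contracted directions take us back at almost no cost.

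\begin{lemma}\label{lem:scales}
Put $C_0=2r^2+2$. There is $\gamma>0$ with the following property. For every small $\kappa>0$ there
are $n\ge1$ and $c>0$ such that, whenever $\eps$, $\delta$ and $D(\eps,\delta)$ are less than $c$,
\begin{align}
 D\bigl(\eps e^{-(\lambda+2\kappa)n},\ \delta e^{-(\lambda'-2\kappa)n}\bigr)
   &\le e^{-\gamma n}D(\eps,\delta),\label{eq:down}\\
 D\bigl(\eps e^{(\mu-C_0\kappa)n},\ \delta e^{(\mu'+2\kappa)n}\bigr)
   &\le e^{C_0\kappa n}D(\eps,\delta).\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $e^{-\gamma}=\rho_1$, from Lemma~\ref{lem:gap}. Take $n$ large. In particular, we require that
any one of the quantities in Proposition~\ref{prop:rates}, for $f$ or $g$, differs from its limit
by more than $\kappa$ with probability at most $1/(100rq^2)$. Then take $c$ small in terms of $n$.
Constants $C_n$ may depend on $n$, while constants $C$ do not. Let $E$ be admissible for
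$(\eps,\delta)$ with $\vol(E)<c$.

\emph{Proof of \eqref{eq:down}.} Put $E^*=\{\cP^n1_E\ge1/4\}$. Since $\Pi$ has finite rank,
$\|\Pi1_E\|_0=o(\vol(E)^{1/2})$ as $\vol(E)\to0$. Lemma~\ref{lem:gap} and Chebyshev's inequality give
\[
 \vol(E^*)\le64\rho_1^{2n}\vol(E)\le e^{-\gamma n}\vol(E).
\]
Let $x,x'\notin E^*$ with $d(x,x')\le\eps e^{-(\lambda+2\kappa)n}$. For each $y\in h(x)$ and
$y'\in h(x')$, choose a shortest vector $v$ with $\exp_yv=y'$. With probability greater than $1/2$,
neither $f_wx$ nor $f_wx'$ lies in $E$. So some such word $w$ also satisfies
$\|Df_w(x)\|\le e^{(\lambda+\kappa)n}$, and $|Dg_wv|\ge e^{(\lambda'-\kappa)n}|v|$ for all $q^2$
chosen vectors.

For this word, $d(f_wx,f_wx')\le\eps$, and hence $d_H(g_wh(x),g_wh(x'))\le\delta$. If a pair
$y,y'$ has $d(g_wy,g_wy')\le\delta$, then $|v|\le C_n\delta$, and Taylor's formula gives
\[
 \delta\ge|Dg_wv|-C_n|v|^2\ge e^{(\lambda'-2\kappa)n}|v| .
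\]
Thus $E^*$ is admissible for the left side of \eqref{eq:down}.

\emph{Proof of \eqref{eq:up}.} Put $\eps'=\eps e^{(\mu-C_0\kappa)n}$ and $K=e^{2r\kappa n}$. Around
each point $x_B$ of a maximal $\eps'$-separated set, take balls $B$ and $B^+$ of radii $2\eps'$ and
$10rK\eps'$. Two points at distance at most $\eps'$ lie in a common $B$. Each point lies in at most
$CK^r$ of the balls $B^+$. We work in $B^+$ in normal coordinates centred at $x_B$.

Draw independent words $w_1,\dots,w_r$ of length $n$, and put $A_i=Df_{w_i}(x_B)^{-1}$. Define unit
vectors $e_1,\dots,e_r$ in turn. Choose a unit vector $\xi_i$ orthogonal to $e_1,\dots,e_{i-1}$,
depending only on the earlier words, and let $e_i=A_iA_i^T\xi_i/|A_iA_i^T\xi_i|$. With probability
at least $0.9$, for every $i$,
\begin{equation}\label{eq:good1}
 e^{(\mu-\kappa)n}\le|A_i^T\xi_i|\le\|A_i\|\le e^{(\mu+\kappa)n}.
\end{equation}
On this event
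\[
 \langle e_i,\xi_i\rangle\ge\frac{|A_i^T\xi_i|}{\|A_i\|}\ge e^{-2\kappa n},\qquad
 |A_i^{-1}e_i|\le\frac1{|A_i^T\xi_i|}\le e^{-(\mu-\kappa)n}.
\]
So $|\det(e_1,\dots,e_r)|\ge1/K$, and every vector $u$ can be written as $\sum c_i(u)e_i$ with
$|c_i(u)|\le K|u|$. Given $x,x'\in B$, put $u=x'-x$ and $x^i=x+\sum_{j\le i}c_j(u)e_j$. This is a
chain in $B^+$ from $x^0=x$ to $x^r=x'$, and
\[
 d(f_{w_i}x^{i-1},f_{w_i}x^i)\le8K\eps'e^{-(\mu-\kappa)n}\le\eps .
\]
For each fixed $x$, with probability at least $0.9$ we also have
\begin{equation}\label{eq:good2}
 \|Dg_{w_i}(y)^{-1}\|\le e^{(\mu'+\kappa)n}\qquad\text{for all $i$ and all }y\in h(x).
\end{equation}

Suppose that \eqref{eq:good1} and \eqref{eq:good2} hold, and that none of the $2r$ points
$f_{w_i}x^{i-1}$, $f_{w_i}x^i$ lies in $E$. Then $d_H(g_{w_i}h(x^{i-1}),g_{w_i}h(x^i))\le\delta$ for
each $i$. It follows first that every $h(x^i)$ is within $C_n\delta$ of $h(x)$. Then
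\eqref{eq:good2} and continuity of the derivatives give
$d_H(h(x^{i-1}),h(x^i))\le2e^{(\mu'+\kappa)n}\delta$. Hence
\begin{equation}\label{eq:chain}
 d_H(h(x),h(x'))\le2re^{(\mu'+\kappa)n}\delta\le\tfrac12e^{(\mu'+2\kappa)n}\delta .
\end{equation}

Call $(x,x')\in B\times B$ \emph{bad} if \eqref{eq:chain} fails. For a bad pair, with probability at
least $0.8$, \eqref{eq:good1} holds and one of the $2r$ points lies in $E$. For fixed words and fixed
$u$, the map $x\mapsto x^i$ is a translation. Integrating over $x$, $u$ and the words, we find that
the bad pairs have measure at most
\[
 C\vol(B)\,\E_n\vol(B^+\cap f_w^{-1}E)=C\vol(B)\int_{B^+}\cP^n1_E\,d\!\vol .
\]
So there is $x'\in B$ for which $E_B=\{x\in B:(x,x')\text{ is bad}\}$ has volume at most
$C\int_{B^+}\cP^n1_E\,d\!\vol$. By the triangle inequality through these points $x'$, the union of
the sets $E_B$ is admissible for the left side of \eqref{eq:up}. Its volume is at most
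$CK^r\vol(E)\le e^{C_0\kappa n}\vol(E)$.
\end{proof}

\begin{proposition}\label{prop:holder}
The map $h$ agrees almost everywhere with a H\"older continuous map.
\end{proposition}

\begin{proof}
Fix $0<\zeta<\min(\lambda,\gamma/r)$ and put $\vartheta=(\lambda-\zeta)/\mu$. Consider
\[
 a_1=\lambda+2\kappa-\vartheta(\mu-C_0\kappa),\qquad
 a_2=\lambda'-2\kappa-\vartheta(\mu'+2\kappa),\qquad
 a_3=\gamma-\vartheta C_0\kappa .
\]
At $\kappa=0$ we have $a_1=\zeta$, $a_3=\gamma$ and, by \eqref{eq:ratio}, $a_2\ge\zeta\mu'/\mu$. Fix
$\kappa>0$ so small that $a_1,a_2>0$ and $a_3>ra_1$. Take $n$ and $c$ from Lemma~\ref{lem:scales}, and
start from any $\eps,\delta<c$ with $D(\eps,\delta)<c$.

Apply \eqref{eq:down} $j$ times, and then \eqref{eq:up} $\lfloor\vartheta j\rfloor$ times. The two
scales and the bound on $D$ never exceed their initial values, so every step is permitted. We
obtain sets $E_j$ admissible for $(\eps_j,\delta_j)$, where, for some $c'>0$,
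\[
 \eps_j=c'e^{-a_1nj},\qquad\delta_j=e^{-a_2nj},\qquad\vol(E_j)\le e^{-a_3nj}=o(\eps_j^r).
\]

For all large $j$ and \emph{every} $x\in M$, we can therefore choose a point
$x_j\in B(x,\eps_j/4)$ outside $E_{j-1}\cup E_j$. Then $d_H(h(x_j),h(x_{j+1}))\le\delta_j$, so
$h(x_j)$ converges to a limit $\bar h(x)$, with error $O(\delta_j)$. If $d(x,x')\le\eps_j/2$,
comparing $x_j$ with $x_j'$ gives $d_H(\bar h(x),\bar h(x'))=O(\delta_j)$. So $\bar h$ is H\"older
continuous. By the Borel--Cantelli lemma, almost every $x$ lies in only finitely many $E_j$, and
then $\bar h(x)=h(x)$.
\end{proof}

\subsection{Smoothness}

The next argument is in the spirit of the use of paradifferential calculus in hyperbolic dynamics
\cite{GP}. A failure of smoothness is an oscillation with a frequency $\xi$ in the source and an
amplitude $v$ in the target. A typical word increases both, and this is incompatible with
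equivariance.

We use semiclassical pseudodifferential operators $A_\tau$, $\tau\to0$, and their defect measures
\cite[Chapters~5 and~14]{zworski}. Call $A_\tau$ \emph{localised} if it has order zero and compact
microsupport disjoint from the zero section. Such an operator maps $H^s$ to $L^2$ with norm
$O(\tau^s)$.

\begin{lemma}\label{lem:para}
Let $u\in H^s\cap C^\alpha$ be a vector-valued function on a closed manifold, with $s>0$ and
$0<\alpha<1$. Let $G$ be a smooth map and $A_\tau$ a scalar localised operator. Then
\[
 \|A_\tau(G\circ u)-(DG\circ u)A_\tau u\|_0=O(\tau^{s+\alpha}).
\]
\end{lemma}

\begin{proof}
We may work in a chart, with $u$ compactly supported and $G(0)=0$. Put $b=DG\circ u\in C^\alpha$.
Let $u_i$ be the Littlewood--Paley blocks of $u$, and $b_{<i}$ the partial sums of those of $b$. The
Bony--Meyer paralinearisation theorem (\cite{bony}, \cite[Chapter~3]{taylor}) states that
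\[
 G\circ u-\sum_ib_{<i-3}\,u_i\in H^{s+\alpha}.
\]
After applying $A_\tau$, this remainder is $O(\tau^{s+\alpha})$. Up to an error $O(\tau^\infty)$, only
the boundedly many $i$ with $2^i\asymp1/\tau$ contribute to $A_\tau\sum b_{<i-3}u_i$ or to
$A_\tau u$. For these $i$ we have $|b_{<i-3}(x')-b(x)|\le C(\tau+|x-x'|)^\alpha$. The kernel of
$A_\tau$ decays rapidly at scale $\tau$, so Schur's test gives
\[
 \|A_\tau(b_{<i-3}u_i)-bA_\tau u_i\|_0\le C\tau^\alpha\|u_i\|_0=O(\tau^{s+\alpha}).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:smooth}
Let $F$ be a lift of $f$ to a finite cover $X$ of $M$. Every H\"older continuous map $u:X\to M'$ with
$u\circ F_a=g_a\circ u$ for all $a$ is $C^\infty$.
\end{proposition}

\begin{proof}
Embed $M'$ in a Euclidean space, and let $u\in C^\alpha$ with $0<\alpha<1$. Suppose that
$s_*=\sup\{s:u\in H^s\}$ is finite. As $s_*\ge\alpha$, we can choose $0<s<s_*<\sigma<s+\alpha$.

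\emph{Choice of scales.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on
$[2,\infty)$. Put $R(\tau)=\|\chi(\tau\sqrt\Delta)u\|_0$. Then $R(\tau)=o(\tau^s)$, and there are
arbitrarily small dyadic $\tau'$ with $R(\tau')\ge(\tau')^\sigma$. For each such $\tau'$, maximise
$R(\tau)/\tau^s$ over dyadic $\tau\le\tau'$. This gives a sequence $\tau\to0$ along which
\begin{equation}\label{eq:peak}
 R(\tau)\ge\tau^\sigma,\qquad R(\tau/2)\le2^{-s}R(\tau).
\end{equation}
In particular $\tau^{s+\alpha}=o(R(\tau))$. Define
\[
 A_\tau=\chi(\tau\sqrt\Delta)-\chi(\tau\sqrt\Delta/2),\qquad v_\tau=A_\tau u/R(\tau).
\]
The operator $A_\tau$ is localised and has norm at most one, and $1-2^{-s}\le\|v_\tau\|_0\le1$. Along
a subsequence, $v_\tau$ has a nonzero matrix-valued defect measure, supported in
$\{1\le|\xi|\le4\}$. Write its real part as $S(x,\xi)\,dm$, where $m$ is a nonzero finite measure
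and $S$ is positive semidefinite with trace one.

Let $\mathrm{pr}$ be a smooth map of the Euclidean space that is the nearest-point projection near
$M'$. Lemma~\ref{lem:para} applied to $\mathrm{pr}\circ u=u$ gives
$\|(1-D\mathrm{pr}\circ u)v_\tau\|_0\to0$. So the range of $S(x,\xi)$ lies in $T_{u(x)}M'$ for
$m$-almost every $(x,\xi)$.

\emph{Use of equivariance.} Fix a word $w$, and extend $g_w$ to a smooth map $G$ of the Euclidean
space. Take $\beta\in C_c^\infty((2,\infty))$ with $0\le\beta\le1$, and define $B_\tau$ by
\[
 B_\tau(\varphi\circ F_w)=(\beta(\tau\sqrt\Delta)\varphi)\circ F_w .
\]
This operator is localised, with principal symbol $\beta(|DF_w^{-T}\xi|)$. Since $F_w$ preserves
volume and $u\circ F_w=G\circ u$,
\begin{align*}
 R(\tau)\ge\|\beta(\tau\sqrt\Delta)u\|_0=\|B_\tau(G\circ u)\|_0
 &\ge\|A_\tau B_\tau(G\circ u)\|_0\\
 &=\|(DG\circ u)B_\tau A_\tau u\|_0+O(\tau^{s+\alpha}).
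\end{align*}
The last step uses Lemma~\ref{lem:para} and the bound $\|[A_\tau,B_\tau]u\|_0=O(\tau^{s+1})$. Divide
by $R(\tau)$, pass to the limit, and let $\beta$ increase to the indicator of $(2,\infty)$. We obtain
\[
 1\ge\int1_{\{|DF_w^{-T}\xi|>2\}}\operatorname{tr}\bigl(Dg_w\,S\,Dg_w^T\bigr)\,dm ,
\]
where $Dg_w$ is evaluated at $u(x)$. The trace is a convex combination of numbers $|Dg_wv|^2$, with
weights and unit tangent vectors $v$ that do not depend on $w$. Average over words of length $n$.
By Proposition~\ref{prop:rates}, applied to both $f$ and $g$, the right side tends to infinity with
$n$. This contradiction shows that $s_*=\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:join}}

Replace $h$ by its H\"older version, which is equivariant everywhere. The set where $h(x)$ has fewer
than $q$ points is closed, invariant and null. By Proposition~\ref{prop:rates} it is empty. Therefore
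\[
 \widetilde M=\{(x,y):y\in h(x)\}
\]
is a $q$-sheeted cover of $M$. Give it the smooth structure and metric lifted from $M$. Then $\nu$ is
its normalised volume, and the maps $f_a\times g_a$ are lifts of the maps $f_a$. The second projection
$\pi':\widetilde M\to M'$ is H\"older continuous and equivariant, so it is smooth by
Proposition~\ref{prop:smooth}. Hence $\widetilde M$ is a smooth submanifold of $M\times M'$.

The map $\pi'$ sends $\nu$ to the volume of $M'$, so by Sard's theorem its critical set is $\nu$-null.
The projection of that set to $M$ is closed, invariant and null, hence empty. Thus $\pi'$ is a
submersion, and the conditional measures of $\nu$ on its fibres are smooth and positive. They are also
finitely supported, so the fibres are finite. It follows that $\pi'$ is a covering map. \qed

\section{Identifying the generators from data}\label{sec:id}

\subsection{Recorded driving sequences}

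A single trajectory shows the effect of only one generator at each step. Reversibility lets it return
and try another, so that the record contains the outcomes of all experiments made from the same state.
Let $\Gamma$ be the free group of words modulo cancellation, and define
\[
 \Psi(x)=\bigl(\psi(f_wx)\bigr)_{w\in\Gamma}\in Y:=\operatorname{Prob}(Z)^\Gamma .
\]
The map $\Psi$ intertwines the generators with shifts of $Y$.

\begin{lemma}\label{lem:tree}
The law of the record determines the measure $\Psi_*\vol$.
\end{lemma}

\begin{proof}
Take words $w_1,\dots,w_j$, with repetitions allowed, and Borel sets $Z_1,\dots,Z_j\subset Z$. Form a
word that follows $w_1$, retraces it, follows $w_2$, retraces it, and so on. Insert cancelling pairs of
letters so that the states $f_{w_i}x_0$ are visited at distinct times $n_i$. Conditionally on $\omega$
beginning with this word, the probability that $z_{n_i}\in Z_i$ for all $i$ is
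\[
 \int_M\prod_{i=1}^j\psi(f_{w_i}x)(Z_i)\,d\!\vol(x).
\]
These are all the mixed moments of a family of bounded functions generating the $\sigma$-algebra of
$Y$, so they determine $\Psi_*\vol$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma~\ref{lem:tree}, the maps $\Psi$ and $\Psi'$ of the two systems send volume to the same measure
$\eta$. Disintegrate the two volumes over $\eta$, as $(m_y)$ and $(m'_y)$. Then
$\int m_y\otimes m_y'\,d\eta(y)$ is a joining carried by $\{\Psi(x)=\Psi'(x')\}$. Both volumes are ergodic,
so almost every ergodic component $\nu$ is again a joining carried by that set. It is not the product
measure, because $\Psi$ is not almost everywhere constant. Theorem~\ref{th:join} now gives (a).

Suppose that $f$ is primitive, and apply the same argument to two copies of $(f,\psi)$. Almost every
ergodic component of $\int m_y\otimes m_y\,d\eta$ lies on the diagonal. So almost every $m_y$ is a point
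mass, which means that $\Psi$ is injective off a null set. Under the joining $\nu$ from (a), $x$ is then
almost surely a function of $x'$. Hence the covering $\widetilde M\to M'$ has one sheet, and
$\widetilde M$ is the graph of the required map $h$. If $g$ is primitive, the other projection has one
sheet as well. This proves (b). The final assertion is Proposition~\ref{prop:generic} below.
\end{proof}

\begin{remark}
The injectivity of $\Psi$ used nothing about $g$. So if $f$ is primitive and satisfies
Hypothesis~\ref{hyp}, then \emph{every} reversible measure-preserving model of an informative record,
smooth or not, has $f$ as a factor through $\Psi^{-1}\circ\Psi'$. In this sense the true system is the
unique minimal model of its data.
\end{remark}

\subsection{Unrecorded driving sequences}

In \cite{GL} the driving sequence is found by separating manifolds in a delay space. Retracing steps
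gives a substitute that needs no regularity. Let the $\omega_n$ be independent, with pairwise distinct
positive probabilities $p_a$, and let $\psi:M\to\R$ be a measurable noiseless sensor. Let $T(x)$ be the
Cayley tree of $\Gamma$, rooted at the empty word, with the value $\psi(f_wx)$ written at the vertex $w$
and the edge labels erased.

We say that $\psi$ \emph{separates the generators} if, for almost every $x$, the $k$ values $\psi(f_ax)$
are distinct and each is given by a measurable function of $T(x)$. The second condition holds whenever
$\omega_0$ is almost surely a function of finitely many readings. Both hold if $\omega_0$ is a function
of $(z_0,z_1)$. The sensor may take finitely many values. Indeed, if the points $f_ax$ are distinct almost
everywhere, some finite Borel colouring $c$ gives them distinct colours \cite{KST}, and we can let $\psi$
encode $(c,c\circ f_1,\dots,c\circ f_k)$.

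\begin{corollary}\label{cor:blind}
Suppose that two reversible IFSs satisfy Hypothesis~\ref{hyp}, are driven as above, and have sensors that
separate the generators. If the readings $(z_n)$ alone have the same law, then the systems have the same
number of generators. After relabelling, they have the same probabilities, and conclusions (a) and (b)
of Theorem~\ref{th:main} hold.
\end{corollary}

\begin{proof}
The neighbours of each vertex of $T(x_0)$ carry distinct values, so the readings determine the walk on
this tree. The number $k$ is the largest number of distinct values among $z_1,z_3,\dots,z_{2j-1}$ that
occurs with positive probability, for some $j$, on the event $z_0=z_2=\dots=z_{2j}$.

Consider the event that the walk begins with the depth-first tour of the ball of radius $L$, visiting
children in increasing order of value and ending at the root. This event is determined by the readings.
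For almost every $x_0$ exactly one word realises it. That word crosses every edge of the ball once in
each direction, so its probability does not depend on $x_0$. Conditionally on the event, $x_0$ therefore
still has law $\vol$. The tour displays $T(x_0)$ to depth $L$, and the next reading is $\psi(f_ax_0)$ for
an independent letter $a$ of law $(p_a)$.

Letting $L\to\infty$, we recover the joint law of $T(x_0)$ and this reading. Given $T(x_0)$, the reading
has law $\sum_ap_a\delta_{\psi(f_ax_0)}$. The weights are distinct, so this identifies the $p_a$ and labels
the edges leaving the root. Moving the root labels all edges, and identifies the inverse of each letter.
We have thus recovered $\Psi_*\vol$, and the proof of Theorem~\ref{th:main} applies.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Clouds of generators}

Expansion on average can be produced by spreading out the generators \cite{ES}. The same is true of
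strong expansion. The reason that exponents up to $r$ are available is a Jacobian identity familiar from
incompressible stochastic flows \cite{BS}.

\begin{proposition}\label{prop:cloud}
Let $\mathcal F$ be a nonempty finite set of volume-preserving diffeomorphisms of $M$, let $\mathcal V$ be a
$C^\infty$ neighbourhood of $\mathcal F$, and let $f_1$ be any volume-preserving diffeomorphism. For all large
$\ell$ there are $f_2,\dots,f_\ell\in\mathcal V$ such that the reversible IFS they form with $f_1$ is strongly
expanding.
\end{proposition}

\begin{proof}
Choose finitely many divergence-free vector fields $X_i$ whose $1$-jets span all divergence-free $1$-jets
at every point. Let $\varphi_\theta$ be the time-one map of $\sum\theta_iX_i$. Draw $\theta$ from a smooth
density supported in a small ball, draw $F$ uniformly from $\mathcal F$, and let
$\varphi=(\varphi_\theta\circ F)^{\pm1}$ with a fair random sign.

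Fix $0<d<r$, and let $\mathcal G$ be the bundle of $d$-dimensional subspaces of $TM$, a closed connected
manifold. The map induced by $\varphi$ on $\mathcal G$ has Jacobian $J(\varphi,V)^{-r}$. Indeed, it preserves
volume in the base, and acts on the vertical tangent space $\operatorname{Hom}(V,T_xM/V)$ with determinant of
modulus $J^{-(r-d)}J^{-d}$. If the ball is small, then for each $V$, $F$ and sign, the map
\[
 \theta\mapsto\bigl(D\varphi V,\ J(\varphi,V)\bigr)\in\mathcal G\times(0,\infty)
\]
is a submersion.

The Markov chain on $\mathcal G$ therefore has a continuous transition density. This density is positive at
$(V,V')$ exactly when some map with $\theta$ of positive density sends $V$ to $V'$, which is a symmetric
relation. So the two-step density is positive near the diagonal. A stationary probability measure thus has
a continuous density $u$ whose zero set is open and closed. Hence $u>0$.

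Since $\varphi$ and $\varphi^{-1}$ have the same law, stationarity reads
$u(V)=\E[u(D\varphi V)J(\varphi,V)^{-r}]$. By the submersion property, the quantity in brackets is not almost
surely constant. Fix $t\in(2r/3,r)$. The strict form of Jensen's inequality and compactness give $\rho<1$ with
\[
 \E\bigl[u(D\varphi V)^{t/r}J(\varphi,V)^{-t}\bigr]\le\rho\,u(V)^{t/r}\qquad\text{for all }V\in\mathcal G .
\]
Let $f_2,f_3,\dots$ be independent samples of $\varphi_\theta\circ F$. By the uniform law of large numbers, for
all large $\ell$ the same inequality holds for the average over $f_1^{\pm1},\dots,f_\ell^{\pm1}$, with a slightly
larger $\rho<1$ and for every $d$. Iterating it gives $\E_nJ(f_w,V)^{-t}\le C\rho^n$.
\end{proof}

\subsection{Primitive systems}

\begin{proposition}\label{prop:generic}
For all large $\ell$ there is a nonempty open set of reversible IFSs on $M$, in the $C^\infty$ topology, in which
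a residual subset is primitive and satisfies Hypothesis~\ref{hyp}.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:cloud} to a map $f_1$ with a hyperbolic fixed point $x_*$. Strong expansion and the
fixed point persist on a neighbourhood. For each $j$, the volume-preserving diffeomorphisms whose $j$th power
has only nondegenerate fixed points form an open dense set \cite{robinson}. Such fixed points are finite in
number. Hence the following two conditions are open and dense in our neighbourhood, when imposed together
with this nondegeneracy for $f_1$ and $f_2$.
\begin{itemize}
\item The maps $f_1^j$ and $f_2^j$ have no common fixed point. This is arranged by conjugating $f_2$.
\item No fixed point $y\ne x_*$ of $f_1^j$ has $\operatorname{tr}Df_1^j(y)=\operatorname{tr}Df_1^j(x_*)$. This is
arranged by perturbing $f_1$ near $x_*$.
\end{itemize}
Impose both for all $j$. The first excludes finite orbits, so Hypothesis~\ref{hyp} holds.

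Let $\widetilde M$ be a correspondence of $f$ with itself. The map $f_1\times f_1$ permutes its finitely many points
of the form $(x_*,y)$, so some power $j$ fixes them all. Near each of them, $\widetilde M$ is the graph of a local
diffeomorphism commuting with $f_1^j$. The traces at $x_*$ and $y$ agree, so $y=x_*$. Thus $\widetilde M$ is the
graph of a map that commutes with all generators and fixes $x_*$. Its fixed set is nonempty, closed and
invariant, so it is $M$ by Proposition~\ref{prop:rates}.
\end{proof}

\subsection{Limits of the result}

Finite covers cannot be removed from Theorem~\ref{th:main}(a). If the generators are isotopic to the identity,
they lift to any connected finite cover of $M$. The lift still satisfies Hypothesis~\ref{hyp}, and with the
pulled-back sensor it produces the same record.

No such theorem holds for contracting IFSs. If two contractions of an interval have disjoint images, a threshold
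placed between the images reports only which map was applied last. It says nothing further about either map.

\section{Conclusions}\label{sec:con}

For reversible, volume-preserving and strongly expanding IFSs without finite orbits, identifiability is a property
of the dynamics alone. Given the driving sequence, every informative sensor determines the dimension, and determines
the manifold and the generators up to finite covers. For primitive systems the remaining freedom is one
diffeomorphism, independent of the driving sequence. In this class, the question raised in \cite{GL} of verifying
an embedding does not have to be answered in order to know that a model of the data is the right one.

The results concern exact laws, and give neither rates nor an algorithm. We have not treated dissipative systems,
or generating sets that are not closed under inversion. We also do not know whether the driving sequence can be
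left out of the record for every informative sensor.

\end{document}
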